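\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vapp}{\hat{\mathbf{v}}}
\newcommand{\vmap}{\mathbf{v}^*}
\newcommand{\vak}{\hat{\mathbf{v}}^{\alpha k}}
\newcommand{\alphapass}{$\alpha$-pass}

\title{A Short Proof of the $\frac{13}{15}$ Bound for Clique Inference with Potts Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collective labeling models use clique potentials to reward agreement among many variables. For a clique with a homogeneous Potts potential, Gupta, Sarawagi and Diwan state that their \alphapass\ algorithm attains at least $\frac{13}{15}$ of the optimal score. Their argument minimizes a quadratic expression over integer sequences of arbitrary length.

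We give a short direct proof. We compare the output of the algorithm with four explicit assignments and take two weighted sums of the resulting inequalities. One of the two sums always gives the bound. The proof also closes a gap in the argument of arXiv:0907.0589, whose final inequality fails for the counts $(6,6,1)$.
\end{abstract}

\section{Introduction}
In information extraction it often pays to label related items jointly, for instance all occurrences of one word in a corpus. The framework of Gupta, Sarawagi and Diwan~\cite{gsd09,gsd10} joins such items in a clique whose potential depends only on how often each value is used. Message passing then repeatedly calls for the best assignment to a single clique.

The \alphapass\ algorithm for this task, introduced in~\cite{gds07}, sorts the vertices once per value. The task is NP-hard for Potts potentials, and the main approximation theorem of these papers says that \alphapass\ has ratio $\frac{13}{15}$ and that this ratio is tight~\cite[Theorems 6.4 and 6.5]{gsd09}.

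\subsection*{Contributions}
We prove this theorem for every clique size and every number of values. The new step is to \emph{merge} the two or three largest classes of an optimal assignment. If every class has a small vertex score, merging loses little. If some class has a large vertex score, giving its value to all vertices scores well. Balancing these options leaves only the signs of two quadratics in two variables to check. The extremal sequence, the exchange argument and the calculus of~\cite{gsd09} are not needed.

The algorithm, the constant, the sorting property in Claim~\ref{claim:sort} and the tight example are due to Gupta, Sarawagi and Diwan. So is the idea of comparing the output with both the optimum and a constant assignment. We prove everything that we use.

\subsection*{Outline}
Section~\ref{sec:pot} defines the problem. Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:main} proves the bound and its tightness, and Section~\ref{sec:cmp} compares the proof with the earlier one. Section~\ref{sec:concl} concludes.

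\section{Potts Clique Potentials}
\label{sec:pot}
Consider $n\ge1$ vertices and $R\ge 2$ values (with one value there is only one assignment). An assignment $\vv=(v_1,\ldots,v_n)$ gives a value to each vertex, and $n_v(\vv)$ is the number of vertices that receive $v$.

\begin{definition}
Let $\lambda>0$, and let $\psi_{iv}\ge0$ be the potential of vertex $i$ for value $v$. The Potts clique inference problem is to maximize
\[
F(\vv)=\psi(\vv)+\lambda\sum_v n_v(\vv)^2,
\qquad\text{where }\ \psi(\vv)=\sum_{i=1}^n\psi_{iv_i}.
\]
\end{definition}

We call the two terms the vertex score and the clique score, and write $\vmap$ for a maximizer. The sign condition on $\psi$ is the normalization under which the ratio is stated in~\cite{gsd09}. Dividing all potentials by $\lambda$ changes neither ratios of scores nor the comparisons made by the algorithm, so from now on $\lambda=1$.

\section{Analysis of Clique Inference}

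\subsection{\alphapass\ Algorithm}
\label{sec:alg}
For each value $\alpha$, the algorithm sets $\mu_i=\max_{v\ne\alpha}\psi_{iv}$ and orders the vertices by decreasing key $\psi_{i\alpha}-\mu_i$. For $k=1,\ldots,n$ it forms a candidate $\vak$, in which the first $k$ vertices take $\alpha$ and every other vertex $i$ takes a value different from $\alpha$ that attains $\mu_i$. The output $\vapp$ is a candidate of largest score over all $\alpha$ and $k$. Ties may be broken arbitrarily.

\begin{claim}
\label{claim:sort}
For every assignment $\vv$ and every value $\alpha$ that it uses,
\[
F(\vapp)\ge\psi(\vv)+n_\alpha(\vv)^2 .
\]
\end{claim}
\begin{proof}
Let $k=n_\alpha(\vv)$. Since $\vak$ gives $\alpha$ to the $k$ vertices of largest key,
\[
\psi(\vv)\le\sum_i\mu_i+\sum_{i:\,v_i=\alpha}(\psi_{i\alpha}-\mu_i)\le\psi(\vak).
\]
The clique score of $\vak$ is at least $k^2$, and $F(\vapp)\ge F(\vak)$.
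\end{proof}

\subsection{Approximation Bound for Potts Potentials}
\label{sec:main}
We now apply the claim four times.

\begin{theorem}
\label{thm:main}
$F(\vapp)\ge\frac{13}{15}F(\vmap)$.
\end{theorem}
\begin{proof}
Let \emph{class} $v$ be the set of vertices with value $v$ in $\vmap$, and number the values so that the class sizes are $n_1\ge n_2\ge\cdots$. Write $a,b,c$ for $n_1,n_2,n_3$, taking the third class to be empty if $R=2$. With $\psi^*=\psi(\vmap)$ and $T=\sum_{v\ge4}n_v^2$,
\[
F(\vmap)=\psi^*+a^2+b^2+c^2+T .
\]
Let $w$ be the largest contribution of a single class to $\psi^*$.

For $j=1,2,3$, modify $\vmap$ by giving value $1$ to all of the first $j$ classes. Vertex potentials are non-negative, so the vertex score drops by at most $(j-1)w$. Claim~\ref{claim:sort} and $a\ge b$ give
\begin{align}
F(\vapp)&\ge\psi^*+a^2, \label{eq:one}\\
F(\vapp)&\ge\psi^*-w+(a+b)^2\ \ge\ \psi^*+a^2-w+3b^2, \label{eq:two}\\
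F(\vapp)&\ge\psi^*-2w+(a+b+c)^2\ \ge\ \psi^*+a^2-2w+(b+c)(3b+c). \label{eq:three}
\end{align}
Next, give every vertex the value of a class that contributes $w$. The claim gives
\begin{equation}
F(\vapp)\ge w+n^2\ \ge\ w+(2b+c)^2+7T. \label{eq:all}
\end{equation}
For the last step, square $n\ge(2b+c)+\sum_{v\ge4}n_v$ and note that each $v\ge4$ contributes at least $2(2b+c)n_v+n_v^2\ge7n_v^2$.

Form the two sums
\[
11\times\eqref{eq:one}+2\times\eqref{eq:two}+2\times\eqref{eq:all}
\qquad\text{and}\qquad
12\times\eqref{eq:one}+\eqref{eq:three}+2\times\eqref{eq:all}.
\]
In both, $w$ cancels and $\psi^*+a^2$ occurs $13$ times. Subtracting $13F(\vmap)$ leaves, respectively,
\begin{align*}
15F(\vapp)-13F(\vmap)&\ge T+b^2+8bc-11c^2,\\
15F(\vapp)-13F(\vmap)&\ge T+2(b-c)(5c-b).
\end{align*}
The first right-hand side is non-negative if $b\ge5c$, and the second if $c\le b\le5c$.
\end{proof}

For tightness we use the example of~\cite[Theorem 6.5]{gsd09}, perturbed so that it works under every tie-breaking rule.

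\begin{theorem}
The constant $\frac{13}{15}$ in Theorem~\ref{thm:main} cannot be increased.
\end{theorem}
\begin{proof}
Split $n=3m$ vertices into three groups of size $m$. The values are $1,2,3$ and a private value $p_i$ for each vertex $i$. A vertex $i$ in group $g$ has potential $4m$ for $g$, potential $4m+1$ for $p_i$, and potential $0$ otherwise. Labeling the vertices by their groups shows that $F(\vmap)\ge12m^2+3m^2=15m^2$.

In a candidate $\vak$, every vertex outside the first $k$ takes its private value. (If $\alpha=p_i$, then $i$ is the only vertex with a positive key, so it comes first.) The clique score is therefore $k^2+n-k$. At most $m$ vertices have non-zero potential for $\alpha$, so at least $\max(k-m,0)$ vertices contribute nothing to the vertex score. Hence
\[
F(\vak)\le12m^2+6m+k^2-4m\max(k-m,0)\le13m^2+6m .
\]
The last step is clear for $k\le m$, and for $m\le k\le3m$ it reads $(k-m)(k-3m)\le0$. Now let $m\to\infty$.
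\end{proof}

\subsection{Comparison with the Earlier Analysis}
\label{sec:cmp}
Nothing in this subsection is needed for the proofs above. It refers to the arXiv text~\cite{gsd09}. The conference and journal versions~\cite{gds07,gsd10} announce the same bound, but we have not checked the proofs printed there. We know of no independent proof.

Let $k$ be the number of non-empty classes of $\vmap$. The argument in~\cite{gsd09} starts from
\begin{equation}
F(\vapp)\ge\psi^*+n_1^2
\qquad\text{and}\qquad
F(\vapp)\ge\psi^*/k+n^2, \label{eq:old}
\end{equation}
and reduces the theorem to the assertion that
\begin{equation}
kn^2-\tfrac{13}{2}(k-1)(n_2^2+\cdots+n_k^2)-n_1^2\ge0 \label{eq:false}
\end{equation}
whenever $n_1\ge\cdots\ge n_k\ge1$. It then takes a minimizing sequence, brings it to the form $(n_1,\ldots,n_1,1,\ldots,1)$ by exchanges and concavity, and differentiates in $n_1$ to reach $(1,\ldots,1)$.

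The derivative in this last step can be negative. For the counts $(m,m,1)$ the left side of~\eqref{eq:false} equals $-2(m-1)(m-5)$, so~\eqref{eq:false} fails for all $m\ge6$. A more careful use of~\eqref{eq:old} alone would not help. With these counts and $\psi^*=\frac92m^2$, both right-hand sides in~\eqref{eq:old} are $\frac{11}{2}m^2+O(m)$, while $\psi^*+\sum_v n_v^2=\frac{13}{2}m^2+1$. These two inequalities therefore cannot certify a ratio above $\frac{11}{13}$, which is less than $\frac{13}{15}$.

The difficulty is that a tiny class weakens the average $\psi^*/k$ as much as a large class does. The merging inequalities~\eqref{eq:two} and~\eqref{eq:three} let us work with the maximum $w$ instead. The number of classes then never enters the proof, and all classes after the third are absorbed by the single term $7T$.

\section{Conclusions and Future Work}
\label{sec:concl}
The tight $\frac{13}{15}$ guarantee of \alphapass\ follows from four comparison assignments: the optimum, the optimum with its two largest classes merged, the optimum with its three largest classes merged, and a constant assignment.

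\subsection*{Future directions}
Gupta, Sarawagi and Diwan also study a version of \alphapass\ that ranges over sets of at most $q$ values, and they conjecture a ratio of $\frac{4q}{4q+1}$ for it~\cite{gsd09}. We have not addressed that conjecture. It would be interesting to know whether merging classes determines the exact ratio for $q\ge2$.

\end{document}
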